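# Counting the Estimates Needed to Reconstruct Indistinguishable Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued KKL observer filters the output of a nonlinear system and turns the filter state into a finite list of estimates. We ask how long this list must be when at most $p$ states share the same past output. We treat systems on a compact set with a KKL transformation whose fibres are the indistinguishable sets. An observer is called robust if one of its estimates is close to the state whenever the noise has been small over a long enough window. We characterize the least list length among all causal robust observers and show that a KKL observer attains it. This length can exceed $p$. It is finite if and only if both $p$ and a depth $r$, which counts nested mergers of indistinguishable states, are finite, and it is then at most $r(p-1)+1$. If the list, multiplicities included, must be continuous in the filter state, the bound becomes $p^r$. Both bounds are attained for all $p,r\ge2$, and a smooth system with $p=2$ admits no finite list. For a full-rank transformation, a Lipschitz list of length $p$ exists without any constant-cardinality assumption. If the cardinality is also constant and each estimate must be a continuous function, the least length is $p$ plus a topological index.

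## 1. Introduction

We study systems
$$\dot x=f(x),\qquad y=h(x),\tag{1}$$
with $f:\mathbb R^{n_x}\to\mathbb R^{n_x}$ locally Lipschitz and $h:\mathbb R^{n_x}\to\mathbb R^{n_y}$ continuous, along solutions lying in a compact set $\mathcal X$. When several solutions produce the same output, an observer can only return a list of candidates. This paper determines how long that list has to be.

### 1.1 Background on Set-Valued KKL Observers

The Kazantzis–Kravaris–Luenberger (KKL) method [13, 15] runs a filter
$$\dot z=Az+By,\qquad z\in\mathbb R^{n_z},\tag{2}$$
with $A$ Hurwitz, and uses a map $T$ such that
$$\frac{\partial T}{\partial x}(x)f(x)=AT(x)+Bh(x)\qquad\forall x\in\mathcal X.\tag{3}$$
The error $z-T(x)$ then decays exponentially. If distinct states have distinct past outputs, $T$ can be chosen injective [2, 6]. Alleaume and Bernard [1] showed that, in general, the fibres of $T$ can be made equal to the indistinguishable sets, under a backward-invariance condition.

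Bernard and Maghenem [4] built a convergent observer on this fact. They assume that $T$ has full rank and that all its fibres have the same number $p$ of points. They extend the preimage of $T$ to a Lipschitz map into Almgren's space of unordered $p$-tuples, and deduce exponential convergence and input-to-state stability. They also point out that a continuous $p$-valued map need not split into $p$ continuous functions.

### 1.2 Context and Motivation

Finite ambiguity occurs in electrical machines [5, 19], and multivalued observers have been designed for particular normal forms [18, 19]. As in [4], their purpose is to list the states compatible with the output. This suggests that $p$ estimates suffice whenever at most $p$ states are compatible.

Noise makes this false. Suppose two indistinguishable states are close to merging at a point that is itself indistinguishable from a distant point. The observer must resolve the two nearby states, because the noise may be zero. It must also keep the distant point, because the noise may be just large enough to hide the difference. Such situations can be nested.

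Neighbouring work addresses other questions. Optimal set-valued decoders for inverse problems are studied in [12] through their accuracy for a given noise class. The risk of statistical estimators with a fixed list size is bounded in [14]. Several classes of continuous maps with at most $q$ values are compared in [11]. We know of no earlier determination of the least list size of an observer.

### 1.3 Contribution

We assume throughout that the fibres of $T$ are the indistinguishable sets (Assumption 1). Let $p$ be their largest cardinality and $r$ the depth of Definition 4. Both are computed on the set of states whose whole past lies in $\mathcal X$, or on all of $\mathcal X$ in item 4.

1. No causal robust observer has a shorter list than the best KKL observer (Theorem 1).
2. We characterize the least length exactly (Theorem 2). It is finite if and only if $p$ and $r$ are, and it then lies between $\max\{p,r\}$ and $r(p-1)+1$.
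3. We characterize the least length for continuous Almgren-valued maps of the filter state. It is at most $p^r$ (Theorem 3).
4. If $T$ has full rank, a Lipschitz map with $p$ values encloses all indistinguishable states (Theorem 4). Constant cardinality is not needed, but the list may contain spurious points.
5. Under the two assumptions of [4], exactly $p+\kappa$ continuous single-valued estimates are needed, where $\kappa\le n_x$ measures the failure of the preimage to split (Theorem 5). The proof also gives an equality conjectured by Martinez-Figueroa [16].
6. Analytic systems with finite indistinguishable sets on a subanalytic set of dimension $d$ have $r\le d+1$. Static systems with polynomial output attain the upper bounds of items 2 and 3 for all $p,r\ge2$, even with constant cardinality. A smooth system can have $p=2$ and $r=\infty$.

Section 2 gives preliminaries and Section 3 states the problem. Section 4 treats arbitrary observers and Section 5 continuous ones. Section 6 discusses the depth and the sharpness of the bounds.

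**Notations.** We write $|x|$ for the Euclidean norm, $\mathcal B(x,\varepsilon)$ for the open ball, and $\operatorname{dist}(x,S)$ for the distance to a set, with $\operatorname{dist}(x,\emptyset)=\infty$. The set $\mathbb N$ contains $0$. For a set-valued map, $F(M)=\bigcup_{z\in M}F(z)$. The flow of (1) is $\phi(t,x)$, and $\dim$ is the covering dimension.

## 2. Preliminaries

### 2.1 Indistinguishable States

We write $x\sim x'$ when the backward solutions from $x$ and $x'$ have equal outputs as long as both exist. Let $\Omega$ be the set of points whose backward solution stays in $\mathcal X$ for all negative times. It is compact and backward invariant. If $x_k\to x$ and the backward solution from $x_k$ stays in $\mathcal X$ for a time $\tau_k\to\infty$, then $x\in\Omega$. In particular, $\Omega$ is nonempty as soon as one solution stays in $\mathcal X$ for all positive times.

**Assumption 1.** The set $\Omega$ is nonempty. The map $T$ is $C^1$ near $\mathcal X$ and satisfies (3) with $A$ Hurwitz. For $x,x'\in\mathcal X$, we have $T(x)=T(x')$ if and only if $x\sim x'$.

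For smooth $f$ and $h$, such a map exists when $\mathcal X$ lies in a bounded, open, backward-invariant set; see [1] and [4, Theorem 1]. If $f=0$ and $h$ is $C^1$, one can take $T=h$, $A=-I$, $B=I$.

Let $\mathcal K\subset\mathcal X$ be nonempty and compact. The cases of interest are $\mathcal K=\Omega$ and $\mathcal K=\mathcal X$. We set
$$\mathcal Z:=T(\mathcal K),\qquad F(z):=\{x\in\mathcal K:T(x)=z\},\qquad p:=\sup_z\operatorname{card}F(z).$$
By compactness, $F$ is upper semicontinuous: an open set containing $F(z)$ contains $F(z')$ for all $z'$ near $z$.

### 2.2 Unordered Tuples

Let $\mathcal A_q$ be the space of unordered $q$-tuples in $\mathbb R^{n_x}$, repetitions allowed, with the distance
$$\min_\pi\max_i|a_i-b_{\pi(i)}|,$$
where $\pi$ ranges over permutations. The space $\mathcal A_0$ is a point. We identify a tuple with a sum of unit masses $\sum_i[a_i]$. This gives a meaning to $S+S'$, to $S'\le S$, and in the latter case to $S-S'$.

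Addition is continuous, and bounded sequences in $\mathcal A_q$ have convergent subsequences. It follows that the relation $S'\le S$ is closed and that subtraction is continuous on it.

## 3. Problem Statement

Fix a compact neighbourhood $\mathcal Y$ of $h(\mathcal X)$ in which the noisy measurements take their values.

**Definition 1 (Robust observer).** An *observer of size $q$* is any rule which, for each $t\ge0$, maps a continuous signal $y:[0,t]\to\mathcal Y$ to a set $\hat X(t)\subset\mathbb R^{n_x}$ of at most $q$ points. It is *robust* if for every $\eta>0$ there are $\tau,\delta>0$ such that
$$\operatorname{dist}(x(t),\hat X(t))\le\eta$$
whenever $t\ge\tau$ and $x:[t-\tau,t]\to\mathcal X$ is a solution with $|y-h(x)|\le\delta$ on $[t-\tau,t]$.

The rule may be discontinuous, time-varying or infinite-dimensional. The window expresses that old measurement errors are forgotten. The requirement applies to every solution compatible with $y$, so the list must approximate all of them.

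**Definition 2 (Decoder).** A *decoder of size $q$* on $\mathcal K$ is a map $G:\mathbb R^{n_z}\rightrightarrows\mathbb R^{n_x}$ with at most $q$ values at each point, such that
$$x\in\mathcal K,\quad z_k\to T(x)\quad\Longrightarrow\quad\operatorname{dist}(x,G(z_k))\to0.\tag{4}$$
It is an *Almgren* decoder if it comes from a continuous map into $\mathcal A_q$. It is *split* if $G=\{g_1,\dots,g_q\}$ with each $g_i$ continuous. The least sizes of the three kinds, possibly infinite, are denoted
$$q_{\rm set}(\mathcal K)\le q_{\rm alm}(\mathcal K)\le q_{\rm split}(\mathcal K).$$

Constant sequences in (4) give $F(z)\subset G(z)$, so $q_{\rm set}\ge p$. For a Hausdorff-continuous $G$, this inclusion is equivalent to (4). A map defined only on $\mathcal Z$, and satisfying (4) for sequences in $\mathcal Z$, becomes a decoder after composition with any nearest-point projection onto $\mathcal Z$.

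**Theorem 1.** *A robust observer of size $q$ exists if and only if $q\ge q_{\rm set}(\Omega)$. If $G$ is a decoder on $\Omega$, then (2) with output $\hat X=G(z)$ is a robust observer, uniformly for $z(0)$ in bounded sets.*

**Proof.** Let $G$ be a decoder on $\Omega$. The filter state is uniformly bounded. The error $\tilde z=z-T(x)$ satisfies $\dot{\tilde z}=A\tilde z+B(y-h(x))$ on the window. Hence, for fixed $C,\alpha>0$,
$$|\tilde z(t)|\le C(\exp(-\alpha\tau)+\delta).$$
Suppose robustness fails for some $\eta$. Taking $\tau_k\to\infty$ and $\delta_k\to0$ gives states $x_k$ and filter states $z_k$ with $z_k-T(x_k)\to0$ and $\operatorname{dist}(x_k,G(z_k))>\eta$. Along a subsequence, $x_k\to x\in\Omega$. This contradicts (4).

Conversely, take a robust observer of size $q$ and $\mathcal K=\Omega$. For $z\in\mathcal Z$, let $y_z:(-\infty,0]\to\mathcal Y$ be the common past output of the points of $F(z)$. Since $T:\Omega\to\mathcal Z$ is a quotient map, $z\mapsto y_z$ is continuous for locally uniform convergence.

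For $k\in\mathbb N$, let $G_k(z)$ be the list returned at time $k$ for the signal $s\mapsto y_z(s-k)$. Write it as a $q$-tuple in the compact space $\mathbb R^{n_x}\cup\{\infty\}$, padding with $\infty$. For each $z$, choose a limit point as $k\to\infty$, and let $G(z)$ be the set of its finite entries.

Fix $x\in\Omega$ and $\eta>0$, with the associated $\tau,\delta$. For $z\in\mathcal Z$ near $T(x)$, we have $|y_z-y_{T(x)}|\le\delta$ on $[-\tau,0]$. Robustness, applied to the solution $s\mapsto\phi(s-k,x)$, gives $\operatorname{dist}(x,G_k(z))\le\eta$ for all $k\ge\tau$. Thus $\operatorname{dist}(x,G(z))\le\eta$, which proves (4) on $\mathcal Z$. ∎

**Example 1.** Let $\mathcal X$ be the unit circle and
$$\dot x_1=-x_2^2,\qquad\dot x_2=x_1x_2,\qquad y=x_2^2.$$
In the angle variable this is the overdamped pendulum $\dot\theta=\sin\theta$, with the squared speed measured. Discs centred at the origin are invariant, so a map $T$ as in Assumption 1 exists, and $\Omega=\mathcal X$.

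Since $\dot y=2x_1y$, the indistinguishable sets are $\{0,\pi\}$ and the pairs $\{\theta,-\theta\}$ with $0<\theta<\pi$. Each has exactly two elements. For small $\theta$, however, a robust list must approximate $\theta$, $-\theta$ and $\pi$. We will find $q_{\rm set}=3$ and $q_{\rm alm}=4$.

**Remark 1.** The excess over $p$ arises because one decoder must serve every accuracy. For a single $\eta$, cover $\mathcal Z$ by open sets $W_a\ni a$ with $F(W_a)$ within $\eta$ of $F(a)$. There is $\delta>0$ such that every ball $\mathcal B(z,\delta)$ meeting $\mathcal Z$ lies in some $W_a$. Returning $F(a)$ gives accuracy $\eta$ with $p$ points whenever $|z-T(x)|<\delta$.

**Remark 2.** When $f=0$, the converse part of Theorem 1 uses only constant signals. The lower bounds for the static examples of Section 6 therefore remain true if Definition 1 imposes the noise bound on all of $[0,t]$.

## 4. Least Size of a Robust Observer

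Suppose $p<\infty$. For $z,z'\in\mathcal Z$, send each point of $F(z')$ to a nearest point of $F(z)$, breaking ties by a fixed rule. The number of *collisions* is
$$c(z',z):=\operatorname{card}F(z')-\operatorname{card}\{\text{points of }F(z)\text{ reached}\}.$$
It lies between $0$ and $p-1$. There are no ties when $z'$ is near $z$.

**Definition 3 (Reserve).** A function $e:\mathcal Z\to\mathbb N$ is a *reserve* if each $z\in\mathcal Z$ has a neighbourhood in $\mathcal Z$ on which
$$e(z')+c(z',z)\le e(z).\tag{5}$$

The number $e(z)$ counts the places that must be left free in the list at $z$, so that estimates can divide nearby.

**Theorem 2.** *Let $p<\infty$. A decoder of size $q$ on $\mathcal K$ exists if and only if there is a reserve $e$ with*
$$\operatorname{card}F(z)+e(z)\le q\qquad\forall z\in\mathcal Z.$$

**Proof.** *Necessity.* Let $G$ be a decoder of size $q$. Define $b(z)$ as the largest $k$ with the following property: for some $\eta>0$ and some open neighbourhood $W$ of $z$ in $\mathcal Z$, every $G(z')$ with $z'\in W$ contains $k$ points at mutual distances at least $\eta$. By (4), $\operatorname{card}F(z)\le b(z)\le q$.

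Fix $z$, and fix $\eta$ and $W$ for $k=b(z)$. Choose $0<\varepsilon\le\eta/4$ such that the balls $\mathcal B(x,2\varepsilon)$, $x\in F(z)$, are disjoint. Shrink $W$ so that $F(W)$ lies in the union of the balls $\mathcal B(x,\varepsilon)$. Let $z'\in W$, and let $D$ be the set of $x\in F(z)$ whose $\varepsilon$-ball meets $F(z')$.

For every $z''\in W$ close enough to $z'$, the list $G(z'')$ contains two sets:

- a set $P$ of $b(z)$ points at mutual distances at least $\eta$;
- by (4), a set $Q\subset\bigcup_{x\in D}\mathcal B(x,\varepsilon)$ of $\operatorname{card}F(z')$ points, whose mutual distances are at least half those in $F(z')$.

Each ball $\mathcal B(x,2\varepsilon)$ contains at most one point of $P$. Delete these points for $x\in D$ and add $Q$. This leaves at least
$$b(z)-\operatorname{card}D+\operatorname{card}F(z')=b(z)+c(z',z)$$
points, with mutual distances bounded below independently of $z''$. Hence $b(z')\ge b(z)+c(z',z)$, and $e:=q-b$ is the required reserve.

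*Sufficiency.* Say that a map *serves* a closed set $M\subset\mathcal Z$ if it is defined on $M$ and satisfies (4) for sequences in $M$. We prove the following claim by strong induction on $e(z)$:

> Each $z\in\mathcal Z$ has a closed neighbourhood served by a map with at most $\operatorname{card}F(z)+e(z)$ values.

The theorem follows from the claim. Cover $\mathcal Z$ by finitely many such neighbourhoods, and use at each point the map of the first one containing it. Every sequence then splits into finitely many subsequences, each satisfying (4).

Fix $z$. Take disjoint closed balls $U_x$ of a common radius, centred at the points $x\in F(z)$. Let $M$ be a closed neighbourhood of $z$ in $\mathcal Z$ on which (5) holds and with $F(M)\subset\bigcup_xU_x$. By (5), $e$ is upper semicontinuous, so
$$Y:=\{z'\in M:e(z')=e(z)\}$$
is closed. On $Y$ we have $c(\cdot,z)=0$. Thus $T$ is injective on each compact set $F(Y)\cap U_x$. By Tietze's theorem, its inverse extends to a continuous map $g_x:M\to\mathbb R^{n_x}$. For $z'\in Y$, set
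$$G(z'):=\{g_x(z'):x\in F(z)\}.$$
If $e(z)=0$, then $Y=M$ and the claim is proved.

For $a\in M\setminus Y$ we have $e(a)<e(z)$. By induction, a closed neighbourhood $N_a$ of $a$ in $M$ is served by a map $G_a$ with at most $\operatorname{card}F(a)+e(a)$ values. Shrink $N_a$ so that, for all $z'\in N_a$ and $\xi\in F(a)$,
$$|z'-a|\le\tfrac12\operatorname{dist}(a,Y),\qquad\operatorname{dist}(\xi,G_a(z'))\le\operatorname{dist}(a,Y).\tag{6}$$
By paracompactness, $M\setminus Y$ has a locally finite cover by pieces, each contained in a chosen $N_a$. Assign each $z'\in M\setminus Y$ to one piece containing it. With $a=a(z')$ the centre chosen for that piece, set
$$G(z'):=G_a(z')\cup\{g_x(z'):x\in F(z),\ F(a)\cap U_x=\emptyset\}.$$
By (5), the number of values is at most
$$\operatorname{card}F(z)+c(a,z)+e(a)\le\operatorname{card}F(z)+e(z).$$

It remains to check (4). Let $z_k\to z_*$ in $M$ and $\xi\in F(z_*)$. If $z_*\notin Y$, the tail of the sequence meets finitely many pieces. On each piece $G\supset G_a$, and $G_a$ serves $N_a$. So (4) holds.

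If $z_*\in Y$, let $U_x$ be the ball containing $\xi$. Then $g_x(z_k)\to\xi$, which settles the indices with $g_x(z_k)\in G(z_k)$. For the other indices, $z_k\notin Y$, and there is $\xi_k\in F(a_k)\cap U_x$, where $a_k=a(z_k)$. By (6),
$$\operatorname{dist}(a_k,Y)\le2\operatorname{dist}(z_k,Y)\to0,$$
and so $a_k\to z_*$. Since $F(z_*)\cap U_x=\{\xi\}$, we get $\xi_k\to\xi$. By (6) again,
$$\operatorname{dist}(\xi,G(z_k))\le|\xi-\xi_k|+\operatorname{dist}(a_k,Y)\to0.\qquad∎$$

The existence of a bounded reserve is decided by the following invariant, modelled on the Cantor–Bendixson derivation.

**Definition 4 (Depth).** Let $\mathcal Z_0:=\mathcal Z$. Let $\mathcal Z_{j+1}$ be the set of points $T(x)$, where $x$ is the common limit of two sequences $a_k\ne b_k$ in $\mathcal K$ with $T(a_k)=T(b_k)\in\mathcal Z_j$. The *depth* $r$ is the least $j$ with $\mathcal Z_j=\emptyset$, and $r=\infty$ if there is none.

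These sets are compact and decreasing. We have $r=1$ exactly when $T|_{\mathcal K}$ is locally injective, and then $p<\infty$ by compactness.

When $p$ and $r$ are finite, let $\ell(z):=\max\{j:z\in\mathcal Z_j\}\le r-1$. For all $z'\in\mathcal Z$ near $z$,
$$\ell(z')<\ell(z),\qquad\text{or}\qquad\ell(z')=\ell(z)\ \text{ and }\ c(z',z)=0.\tag{7}$$
Indeed, $\mathcal Z_{\ell(z)+1}$ is closed and does not contain $z$. Collisions along a sequence in $\mathcal Z_{\ell(z)}$ tending to $z$ would put $z$ in that set.

**Corollary 1.** *The number $q_{\rm set}$ is finite if and only if $p$ and $r$ are finite. In that case*
$$\max\{p,r\}\le q_{\rm set}\le r(p-1)+1.$$

**Proof.** If $p$ and $r$ are finite, (7) shows that $e=(p-1)\ell$ is a reserve. This gives the upper bound.

If $q_{\rm set}$ is finite, then $p\le q_{\rm set}$ and Theorem 2 provides a reserve $e\le q_{\rm set}-1$. Each $z\in\mathcal Z_{j+1}$ is a limit of points $z_k\in\mathcal Z_j$ with $c(z_k,z)\ge1$. By induction, $e\ge j$ on $\mathcal Z_j$. Hence $r\le q_{\rm set}$. ∎

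In Example 1, let $z_0$ be the image of the two equilibria. Then $\mathcal Z_1=\{z_0\}$ and $r=2$. Every reserve has $e(z_0)\ge1$, so $q_{\rm set}=3$.

## 5. Continuous Decoders

### 5.1 Almgren and Lipschitz Decoders

In a continuous family of tuples, points that merge add their multiplicities. This leads to an inequality version of the weights discussed in [11].

**Definition 5 (Multiplicity).** A function $m:\mathcal K\to\mathbb N\setminus\{0\}$ is a *multiplicity* if each $x\in\mathcal K$ has a neighbourhood $U$ with
$$\sum_{x'\in U\cap F(z)}m(x')\le m(x)\qquad\forall z.\tag{8}$$

**Theorem 3.** *An Almgren decoder of size $q$ on $\mathcal K$ exists if and only if there is a multiplicity $m$ with $\sum_{x\in F(z)}m(x)\le q$ for all $z$. In particular, $q_{\rm alm}\le p^r$ when $p$ and $r$ are finite.*

**Proof.** Given an Almgren decoder $G$, let $m(x)$ be the number of times $x$ occurs in $G(T(x))$. Take a closed ball centred at $x$ containing no other point of this tuple. For $z$ near $T(x)$, the tuple $G(z)$ has exactly $m(x)$ entries in the ball. This gives (8) for small $U$. The bound on the sum is clear.

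Conversely, given $m$, set
$$\mu(z):=\sum_{x\in F(z)}m(x)[x],\qquad z\in\mathbb R^{n_z}.$$
If $z_j\to z$ and $\mu(z_j)\to S$ in some $\mathcal A_k$, then the entries of $S$ lie in $F(z)$, and (8) gives
$$S\le\mu(z).\tag{9}$$
Let $V_k$ be the set where $\mu$ has mass at least $k$. By (9) and compactness, $V_k$ is closed and $\mu:V_k\setminus V_{k+1}\to\mathcal A_k$ is continuous.

We construct a continuous $G:V_k\to\mathcal A_q$ with $G\ge\mu$ by downward induction, from $V_{q+1}=\emptyset$ to $V_0=\mathbb R^{n_z}$. Suppose $G$ is defined on $V_{k+1}$. The map $(z,S)\mapsto G(z)-S$ is continuous on the closed set
$$\{(z,S)\in V_{k+1}\times\mathcal A_k:S\le G(z)\}.$$
By Lemma 2 in the Appendix, it extends to a continuous map $R:\mathbb R^{n_z}\times\mathcal A_k\to\mathcal A_{q-k}$. On $V_k\setminus V_{k+1}$, put
$$G(z):=\mu(z)+R(z,\mu(z)).$$
Continuity needs checking only for sequences $z_j\in V_k\setminus V_{k+1}$ tending to some $z\in V_{k+1}$. Every subsequence has a further subsequence with $\mu(z_j)\to S$, and $S\le\mu(z)\le G(z)$ by (9). Along it, $G(z_j)\to S+R(z,S)=G(z)$. This completes the induction.

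Finally, take $m(x):=p^{\ell(T(x))}$. By (7), a fibre meets a small neighbourhood of $x$ either in at most one point of weight $m(x)$, or in at most $p$ points of weight at most $m(x)/p$. So $m$ is a multiplicity, and its sum over a fibre is at most $p\cdot p^{r-1}$. ∎

Thus, whenever some robust observer of finite size exists, there is also a KKL observer with a continuous finite list. In Example 1 both equilibria need multiplicity at least $2$, so $q_{\rm alm}=4$.

**Theorem 4.** *Suppose $\partial T/\partial x$ has rank $n_x$ on $\mathcal K$. Then $p<\infty$, $r=1$, and there is a globally Lipschitz Almgren decoder $G$ of size $p$.*

*If $\mathcal K=\mathcal X$, there are $C,\alpha>0$ such that, for every solution $x:[0,t]\to\mathcal X$ and every solution of (2) with $y=h(x)+\nu$,*
$$\max_{\xi\in\mathcal X,\ \xi\sim x(t)}\operatorname{dist}(\xi,G(z(t)))\le C\Big(\exp(-\alpha t)\,|z(0)-T(x(0))|+\sup_{[0,t]}|\nu|\Big).$$

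**Proof.** There are $L,\rho>0$ such that
$$|x-x'|\le L|T(x)-T(x')|\quad\text{for all }x,x'\in\mathcal K\text{ with }|x-x'|\le4\rho.$$
Otherwise, normalized differences would converge to a nonzero vector in the kernel of the Jacobian at a point of $\mathcal K$. Hence $r=1$, and Theorem 3 gives an Almgren decoder $G_0$ of size $p$. By Lemma 2, there is a globally Lipschitz $G_1:\mathbb R^{n_z}\to\mathcal A_p$ within $\rho$ of $G_0$ on $\mathcal Z$.

We now correct the entries of $G_1$. If $x,x'\in\mathcal K$, $|\xi-x|\le\rho$ and $|\xi'-x'|\le\rho$, then
$$|x-x'|\le L|T(x)-T(x')|+2|\xi-\xi'|.$$
The first term suffices when $|x-x'|\le4\rho$, and the second suffices otherwise. So the rule
$$\Pi(T(x),\xi):=x\qquad(x\in\mathcal K,\ |\xi-x|\le\rho)$$
is well defined and Lipschitz. Extend it componentwise to a Lipschitz map on $\mathbb R^{n_z}\times\mathbb R^{n_x}$.

Let $G(z)$ be obtained by applying $\Pi(z,\cdot)$ to each entry of $G_1(z)$. Then $G$ is Lipschitz. For $x\in\mathcal K$, some entry of $G_1(T(x))$ is within $\rho$ of $x$, so $x\in G(T(x))$.

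When $\mathcal K=\mathcal X$, every $\xi\in\mathcal X$ with $\xi\sim x(t)$ belongs to $G(T(x(t)))$. The estimate follows from the Lipschitz property and the equation $\dot{\tilde z}=A\tilde z+B\nu$. ∎

With constant cardinality, $G=F$ on $\mathcal Z$, and we recover [4, Theorems 2 and 3].

**Remark 3.** Full rank at interior points of $\mathcal K$ is necessary for a linear gain. Suppose $G$ is finite-valued and $\operatorname{dist}(x,G(z))\le L|z-T(x)|$ for all $x\in\mathcal K$ and all $z$. If a unit vector $v$ lies in the kernel of the Jacobian at an interior point $x$, then $\operatorname{dist}(x+sv,G(T(x)))=o(s)$. But this distance equals $|s|$ for small $s$.

### 5.2 Split Decoders

A split decoder turns (2) into a bank of ordinary observers. For a compact $M\subset\mathcal Z$, a *colouring over $M$* is a cover of $F(M)$ by finitely many compact sets, the colour classes, on each of which $T$ is injective. A point may carry several colours.

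The number $q_{\rm split}$ is the least number of colours over $\mathcal Z$. Indeed, a split decoder gives the classes $\{x\in\mathcal K:g_i(T(x))=x\}$. Conversely, Tietze's theorem extends the inverse of $T$ from each class.

Assume $r=1$. Call an open set $W\subset\mathcal Z$ *even* if $F(W)$ is the disjoint union of $p$ relatively open, possibly empty *sheets*, on each of which $T$ is injective. Every point has an even neighbourhood, by upper semicontinuity. Open subsets and disjoint unions of even sets are even. Let $\kappa+1$ be the least number of even sets covering $\mathcal Z$. This is an index of Lusternik–Schnirelmann type. With constant cardinality, $W$ is even exactly when $F$ is split over $W$ in the sense of [4].

Call two colourings *adjacent* if, for each colour, one of the two classes contains the other. Their colour-by-colour union is then a colouring.

**Lemma 1.** *Let $M$ be a compact subset of an even set, and take a colouring over $M$ with colours $1,\dots,q$, where $q\ge p$. With one spare colour $0$, it can be joined by finitely many adjacent steps to the standard colouring, in which sheet $j$ carries only colour $j$.*

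**Proof.** The sheets are compact over $M$. We treat $a=1,\dots,p$ in turn. At stage $a$, suppose colour $0$ is unused and each sheet $j<a$ carries only colour $j$.

Let $C_{j,i}\subset M$ be the image of the part of sheet $j$ that has colour $i$ at the start of the stage. For fixed $i$, these compact sets are disjoint. Choose a compact neighbourhood $N_i$ of $C_{a,i}$ in $M$ that misses $C_{j,i}$ for all $j\ne a$. Make three moves.

1. Rename colour $a$ as $0$.
2. Remove all colours from sheet $a$, and give it colour $a$.
3. Erase colour $0$. For each $j\ne a$, give sheet $j$ colour $i$ over $C_{j,a}\cap N_i$, for every $i\notin\{0,a\}$. Give it colour $a$ over $C_{j,a}\setminus\bigcup_{i=1}^q\operatorname{int}N_i$.

The first two moves clearly produce colourings. The third leaves no point uncoloured, because $C_{j,a}$ misses $N_a$. For $i\notin\{0,a\}$, the sets $C_{j,i}\cup(C_{j,a}\cap N_i)$, $j\ne a$, are disjoint, by the choice of $N_i$ and the disjointness of the $C_{j,a}$. Colour $a$ causes no conflict, because the image of sheet $a$ lies in $\bigcup_i\operatorname{int}N_i$.

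In each move, each class only grows or only shrinks, so the steps are adjacent. The sheets $j<a$ are unchanged. ∎

**Theorem 5.** *Suppose $r=1$, as holds when $T$ has full rank on $\mathcal K$.*

1. *We have $q_{\rm split}\le p+\kappa\le p+\dim\mathcal K$.*
2. *If $\operatorname{card}F(z)=p$ for all $z\in\mathcal Z$, then $q_{\rm split}=p+\kappa$.*
3. *Let $\mathcal K=\Omega$. If a robust observer consists of $q$ estimates $\hat x_i(t)$, each continuous in $y|_{[0,t]}$ for the uniform norm, then $q\ge q_{\rm split}$.*

**Proof.** *Item 1.* Let $W_0,\dots,W_\kappa$ be an even cover. We show by induction on $k$ that $p+k$ colours suffice over any compact $M\subset W_0\cup\dots\cup W_k$. For $k=0$, use the standard colouring.

For $k\ge1$, put $W=W_0\cup\dots\cup W_{k-1}$. Choose a continuous $\theta:M\to[0,1]$ equal to $0$ on $M\setminus W_k$ and to $1$ on $M\setminus W$. By induction, there is a colouring with $p+k-1$ colours over $\{\theta\le2/3\}$. Over $\{\theta\ge1/3\}$ we have the standard colouring of $W_k$. Over the intersection, Lemma 1 joins the first to the second by a chain $\Gamma_0,\dots,\Gamma_N$ using $p+k$ colours.

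Cut $[1/3,2/3]$ into consecutive closed intervals $I_0,\dots,I_N$ of equal length. Use $\Gamma_j$ over $\theta^{-1}(I_j)$, the first colouring over $\{\theta\le1/3\}$, and the standard one over $\{\theta\ge2/3\}$. Only equal or adjacent colourings meet over any point, so the union is a colouring.

Finally, $\mathcal Z$ is a finite union of homeomorphic images of compact subsets of $\mathcal K$. Lemma 3 gives $\kappa\le\dim\mathcal Z\le\dim\mathcal K$.

*Item 2.* Each sheet over an even set $W$ now maps bijectively onto $W$. Its inverse is continuous, because $\mathcal K$ is compact and the sheet is closed in $F(W)$. So $T:\mathcal K\to\mathcal Z$ is a covering map.

Let $K_1,\dots,K_q$ be a colouring. By local injectivity and compactness, $T$ remains injective on a neighbourhood of each $K_i$ in $\mathcal K$. Choose a continuous $\psi_i:\mathcal K\to[0,1]$ supported in that neighbourhood and equal to $1$ on $K_i$. The function
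$$\varphi_i(z):=\sum_{x\in F(z)}\psi_i(x)\in[0,1]$$
is continuous. Where $\varphi_i>0$, the unique point $s_i(z)\in F(z)$ with $\psi_i>0$ depends continuously on $z$.

For nonempty $J\subset\{1,\dots,q\}$, define the open set
$$W_J:=\Big\{z\in\mathcal Z:\min_{i\in J}\varphi_i(z)>\max_{i\notin J}\varphi_i(z)\Big\},$$
where an empty maximum is $0$. These sets cover $\mathcal Z$. Distinct $J$ of the same size give disjoint sets.

If $z\in W_J$, then $J$ contains every $i$ with $\varphi_i(z)=1$. Since the $K_i$ cover $\mathcal K$, it follows that $F(z)=\{s_i(z):i\in J\}$. In particular $\operatorname{card}J\ge p$. Two sections of a covering agree on an open and closed set. Ordering the points of $F(z)$ by the least index in $J$ that reaches them therefore splits $F$ over $W_J$.

Grouping the $W_J$ by the size of $J$ gives an even cover with $q-p+1$ members. Hence $q\ge p+\kappa$.

*Item 3.* Since $r=1$, there is $\eta>0$ such that distinct points of a fibre are more than $2\eta$ apart. Take the corresponding $\tau$ in Definition 1. Let $g_i(z)$ be the value of $\hat x_i(\tau)$ for the signal $s\mapsto y_z(s-\tau)$ from the proof of Theorem 1. The maps $g_i$ are continuous on $\mathcal Z$, and the sets $\{x\in\Omega:|g_i(T(x))-x|\le\eta\}$ form a colouring. ∎

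**Example 2.** On the unit sphere of $\mathbb R^{d+1}$, let $\dot x=Ex$ with $E$ skew-symmetric, and $y=xx^\top$. The operator $\Lambda(P)=EP-PE$ is skew, so $T(x)=(I+\Lambda)^{-1}(xx^\top)$ is defined. It satisfies (3) with $A=-I$ and $B=I$, has full rank, and has fibres $\{x,-x\}$. Thus $q_{\rm alm}=2$.

The Lusternik–Schnirelmann theorem [17] says that in any cover of the sphere by $d+1$ closed sets, one set contains an antipodal pair. With item 1, this gives $q_{\rm split}=d+2$. The case $d=1$ includes Example 2 of [4] on its limit cycle, up to an affine change of output. Three continuous observers are needed there to reconstruct two solutions.

**Remark 4.** The colouring bounds use only that $T$ is a locally injective continuous map between compact metric spaces. They therefore apply to the quotient by a free action of a group of order $p$. Martinez-Figueroa [16] proved the lower bound $p+d$ for such actions on finite $d$-dimensional, $(d-1)$-connected complexes, by the dimension count that also underlies item 2. He conjectured equality [16, Conjecture 3.5], and item 1 gives it. For these complexes, another route is obstruction theory, using the connectivity of complexes of graph homomorphisms [3].

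## 6. Discussion on the Depth

### 6.1 Analytic Systems

**Proposition 1.** *Suppose $f$ and $h$ are real analytic, $\mathcal K$ is subanalytic of dimension $d$, and every $F(z)$ is finite. Then $p<\infty$ and $r\le d+1$. Moreover, there are a Hausdorff-continuous decoder of size $(d+1)(p-1)+1$ and a split decoder of size $p^{d+1}$.*

A decoder on $\mathcal X$ is also a decoder on $\Omega$. The proposition therefore gives robust observers even when $\Omega$ is not subanalytic.

**Proof.** By analyticity, $x\sim x'$ if and only if $L_f^jh(x)=L_f^jh(x')$ for all $j$. The ring of real analytic functions near a compact cube is Noetherian [10], so finitely many of these equations suffice on $\mathcal K\times\mathcal K$. Thus some $H=(h,L_fh,\dots,L_f^Nh)$ has the same fibres as $T$ on $\mathcal K$, and this identifies $\mathcal Z$ homeomorphically with $H(\mathcal K)$.

By Lemma 4, $\mathcal Z$ has a finite triangulation of dimension at most $d$ such that, over each open simplex, $F$ consists of finitely many disjoint continuous branches. Hence $p<\infty$. Suppose $\mathcal Z_j$ lies in the $k$-skeleton. The open $k$-simplices are open in that skeleton, and distinct branches do not merge over them. So $\mathcal Z_{j+1}$ lies in the $(k-1)$-skeleton. This gives $r\le d+1$.

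Each branch $g$ over an open simplex $\sigma$ extends continuously to its closure. Indeed, its set of limit values at a boundary point $z$ is a nested intersection of compact connected sets, and it lies in the finite set $F(z)$. By connectedness, the extension coincides with a single branch over each open face.

We build the Hausdorff-continuous decoder skeleton by skeleton, starting with $G=F$ at the vertices. Let $\sigma$ have barycentre $\hat\sigma$ and branches $g_1,\dots,g_a$, with $a\le p$. For $z=(1-t)\hat\sigma+tv$ with $v\in\partial\sigma$ and $t\in[0,1]$, put
$$G(z):=\big(g_1(z)+t(G(v)-g_1(v))\big)\cup\{g_2(z),\dots,g_a(z)\}.$$
This is continuous. Since $G(v)$ contains every $g_i(v)$, it agrees with $G$ on $\partial\sigma$ and contains $F(z)$. Each dimension adds at most $p-1$ values. Being a finite polyhedron up to homeomorphism, $\mathcal Z$ admits a retraction $\varrho$ from an open neighbourhood. We extend $G$ as $\chi(z)G(\varrho(z))$, and as $\{0\}$ elsewhere, where $\chi$ is a cutoff equal to $1$ on $\mathcal Z$ and supported in that neighbourhood.

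For the split decoder, number the branches over each open simplex by distinct elements of $\{1,\dots,p\}$. A chain of faces $\sigma_0<\dots<\sigma_k$ and a branch $g$ over $\sigma_k$ define the compact piece $g(\operatorname{conv}\{\hat\sigma_0,\dots,\hat\sigma_k\})$. These pieces cover $\mathcal K$.

For $w=(w_0,\dots,w_d)\in\{1,\dots,p\}^{d+1}$, let $K_w$ be the union of the pieces for which $g$ has number $w_{\dim\sigma_i}$ over each $\sigma_i$. Every piece belongs to some $K_w$. A point of $K_w$ above an open simplex $\sigma$ lies on branch number $w_{\dim\sigma}$. So $T$ is injective on $K_w$, and we have a colouring with $p^{d+1}$ colours. ∎

### 6.2 Sharpness of the Bounds

**Proposition 2.** *For all $p\ge2$ and $d\ge1$, there are a compact polyhedron $\mathcal X\subset\mathbb R^{d+1}$ of dimension $d$ and a polynomial $h$ such that, with $f=0$ and $\mathcal K=\Omega=\mathcal X$, every indistinguishable set has exactly $p$ elements, $r=d+1$, and*
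$$q_{\rm set}=r(p-1)+1,\qquad q_{\rm alm}=q_{\rm split}=p^r.$$

**Proof.** Put $u_0=1$ and
$$\Delta:=\{u\in\mathbb R^d:0\le u_j\le u_{j-1}/p\ \text{ for }1\le j\le d\}.$$
Let $k(u)$ be the last index with $u_{k(u)}>0$. For $w\in\{0,\dots,p-1\}^{d+1}$, set $s_w(u):=\sum_{j=0}^dw_ju_j$, and let
$$\mathcal X:=\{(u,s_w(u)):u\in\Delta,\ w\in\{0,\dots,p-1\}^{d+1}\}.$$
If $w$ and $w'$ first differ at an index $j\le k(u)$, then
$$|s_w(u)-s_{w'}(u)|\ge u_j-(p-1)\sum_{i>j}u_i\ge p^{\,j-d}u_j>0.$$
So a point of $\mathcal X$ is the same thing as a vector $u$ together with digits $w_0,\dots,w_{k(u)}$. We construct an output that reveals everything except the last digit.

For $0\le j<d$ and a digit $a$, consider the polynomials in $(u,s)$
$$P_{j,a}:=\prod_{w:\,w_j=a}(s-s_w(u)),\qquad Q_{j,a}:=\prod_{w:\,w_j\ne a}(s-s_w(u)).$$
Their resultant in $s$ has the form $R_{j,a}(u)=U_{j,a}P_{j,a}+V_{j,a}Q_{j,a}$ with polynomials $U_{j,a},V_{j,a}$. It is nonzero when $j\le k(u)$, since $P_{j,a}$ and $Q_{j,a}$ then have no common root.

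Set $h_{j,a}:=u_{j+1}V_{j,a}Q_{j,a}$. At $(u,s_w(u))$, this equals $u_{j+1}R_{j,a}(u)$ if $w_j=a$, and $0$ otherwise. Hence $h:=(u,(h_{j,a})_{j,a})$ determines exactly $u$ and $w_0,\dots,w_{k(u)-1}$. Every fibre has $p$ points.

Take a point $x$ with $k(u)=k<d$. Keep its digits $w_0,\dots,w_k$, replace $u_{k+1}=0$ by a small $\varepsilon>0$, and let $w_{k+1}$ vary. This gives a whole fibre, whose $p$ points all tend to $x$ as $\varepsilon\to0$. By downward induction on $k$, every reserve and every multiplicity satisfy
$$e(h(x))\ge(d-k)(p-1),\qquad m(x)\ge p^{d-k}.$$
At $u=0$, Theorems 2 and 3 give $q_{\rm set}\ge p+d(p-1)$ and $q_{\rm alm}\ge p^{d+1}$. Proposition 1 gives the opposite inequalities and $r\le d+1$. Corollary 1 then forces $r=d+1$. ∎

### 6.3 Infinite Depth

**Proposition 3.** *There is a $C^\infty$ map $h:\mathbb R\to\mathbb R^3$ such that, with $f=0$ and $\mathcal X=[0,1]$, we have $p=2$ and no robust observer of finite size exists.*

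**Proof.** Identify $\{0,1,2\}^{\mathbb N}$ with a Cantor set $C\subset[0,1]$ through $\omega\mapsto\sum_k\omega_k4^{-k-1}$. For a finite word $v$, call the sequences $v1000\ldots$ and $v2000\ldots$ *twins*.

For a finite word $w$, let $\bar w$ be obtained by exchanging $1$ and $2$ in its last nonzero letter, with $\bar w=w$ if there is none. Let $C_w$ be the set of sequences beginning with $w$ or $\bar w$. It is open and closed in $C$, and twins belong to the same sets $C_w$.

Conversely, let $\omega\ne\omega'$ belong to the same sets $C_w$, and first differ at position $j$. For every prefix $w$ of $\omega$ that includes position $j$, the corresponding prefix of $\omega'$ is $\bar w$. So the last nonzero letter of every such prefix is at position $j$, and $\omega,\omega'$ are twins.

Enumerate the sets $C_w$, and extend their indicator functions from $C$ to compactly supported smooth functions $\chi_k$. Choose $\varepsilon_k>0$ with $\varepsilon_{k+1}\le\varepsilon_k/3$ and $\varepsilon_k\|\chi_k\|_{C^k}\le2^{-k}$. Then $h_1:=\sum_k\varepsilon_k\chi_k$ is smooth. On $C$ its value determines every $\chi_k$, so it identifies exactly the twins.

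Let $g$ be a smooth function with zero set $C$, and put $h(x):=(h_1(x),g(x),xg(x))$. The only nontrivial fibres of $h$ are the pairs of twins. Such pairs shrink to every point of $C$. By induction, $h(C)\subset\mathcal Z_j$ for all $j$, so $r=\infty$. Corollary 1 and Theorem 1 finish the proof. ∎

Recurrence rules out the intermediate depths.

**Proposition 4.** *Let $\mathcal K=\Omega$, and suppose every backward orbit in $\Omega$ is dense in $\Omega$. Then either $q_{\rm set}=q_{\rm alm}=p<\infty$, or no robust observer of finite size exists.*

**Proof.** The backward flow is continuous and injective on $\Omega$, and it preserves $\sim$. Hence the compact set $F(\mathcal Z_1)$ is backward invariant, so it is empty or equal to $\Omega$. In the first case $r=1$, and Theorem 3 applies. In the second case $\mathcal Z_j=\mathcal Z$ for all $j$, so $r=\infty$. ∎

## 7. Conclusion

Under Assumption 1, the number of estimates a robust observer needs depends on how indistinguishable states merge, and not only on how many there are. With at most $p$ such states and depth $r$, the worst case is $r(p-1)+1$ for arbitrary observers and $p^r$ for Almgren decoders. Of the two hypotheses in [4], full rank alone gives a Lipschitz list of length $p$. Constant cardinality alone does not improve either worst case.

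These are existence results. We have not estimated the cost of computing the decoders, or their noise gain when the rank drops.

## Appendix. Results Used From the Literature

**Lemma 2 (Almgren; see [7, Theorem 2.1]).** *The space $\mathcal A_q$ is bi-Lipschitz equivalent to a Lipschitz retract of a Euclidean space. Consequently, a continuous map from a closed subset of a metric space into $\mathcal A_q$ extends continuously to the whole space. Also, a continuous map from a compact subset of $\mathbb R^{n_z}$ into $\mathcal A_q$ is a uniform limit of restrictions of globally Lipschitz maps.*

The consequences follow by extending or approximating in the Euclidean space and then retracting. The distance used in [7] is equivalent to ours.

**Lemma 3 (Ostrand's theorem and the sum theorem; see [9]).** *Every finite open cover of a compact metric space of dimension at most $d$ has an open refinement made of $d+1$ families of pairwise disjoint sets. A compact metric space that is a finite union of closed sets of dimension at most $d$ has dimension at most $d$.*

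**Lemma 4 (see [8, Chapters 8 and 9]).** *Let $\mathcal K$ be compact and subanalytic of dimension $d$, and let $H$ be analytic near $\mathcal K$ with finite fibres on $\mathcal K$. Then $H(\mathcal K)$ has a finite triangulation of dimension at most $d$ such that, over each open simplex, the preimage in $\mathcal K$ consists of finitely many disjoint continuous sections.*

This combines Hardt's triviality theorem with the triangulation theorem, in the o-minimal structure of globally subanalytic sets.
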